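# The cost of improving the mean-field approximation of permutation mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Niles-Weed showed that a permutation mixture of $n$ distributions with bounded $\chi^2$ diameter is within bounded $\chi^2$ divergence of one product measure. We ask how much of this error can be removed by a mixture of $N$ arbitrary product measures. Under the same assumption, if $\log N=o(n)$, only $o(1)$ can be removed, whether the error is measured in total variation, KL, or $\chi^2$. If, in addition, the densities with respect to the average are bounded and the mean-field error is bounded below, the best gain in KL is of order $(\log N)/n$ for $n^4\le N\le e^n$. For compact families of finite diameter with converging empirical priors, we give a single-letter formula for the exponential rate at which the error vanishes. This rate is the mutual information for bounded Gaussian location families, but can be much smaller in general. We also show that for any exchangeable law on a fixed finite alphabet, with symbol frequencies bounded below, mixtures of $e^{o(n)}$ products do no better than i.i.d. mixtures, up to $o(1)$ in total variation or KL.

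## 1 Introduction

Fix $\mu>0$ and an even $n$. Add standard Gaussian noise to a random vector in $\{\pm\mu\}^n$, and call the resulting law

- $\mathbb P_n$, if the vector is uniform among those summing to zero;
- $\mathbb Q_n$, if its signs are independent and fair.

Han and Niles-Weed [HNW26a] proved that the divergence between these laws stays bounded as $n\to\infty$. It does not tend to zero. At the other extreme, $\mathbb P_n$ is exactly a mixture of $\binom n{n/2}$ product measures. What can be achieved with a number of products in between?

Let $\mathcal M_N$ be the set of mixtures of at most $N$ product probability measures. The weights are arbitrary, and the factors may vary freely across coordinates and components. Our results imply that, for large $n$,
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)-\inf_{M\in\mathcal M_N}\mathrm{KL}(\mathbb P_n\|M)\asymp_\mu\frac{\log N}{n},\qquad n^4\le N\le e^n.\tag{1}$$
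Moreover, if $N=e^{nR+o(n)}$, the infimum tends to zero exactly when $R\ge I(\theta;\theta+Z)$, where $\theta\sim\mathrm{Unif}\{\pm\mu\}$ and $Z\sim\mathcal N(0,1)$ are independent. Thus one product gives bounded error, while reducing that error by one percent takes exponentially many.

In general, an *instance* is a list $P_1,\dots,P_n$, $n\ge2$, of distributions on a standard Borel space $\mathcal X$. Its permutation mixture and mean-field approximation are
$$\mathbb P_n=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nP_{\pi(i)}\Big],\qquad \mathbb Q_n=\overline P^{\otimes n},\qquad \overline P=\frac1n\sum_{i=1}^nP_i.$$
We call the instance *$D$-bounded* if $\chi^2(P_i\|P_j)\le D$ for all $i,j$. In that case $\chi^2(\mathbb P_n\|\mathbb Q_n)=O_D(1)$ by [HNW26a]. Unless stated otherwise, $d$ is any of $\mathrm{TV}$, $\mathrm{KL}$, $\chi^2$, and
$$d_N(\mathbb P)=\inf_{M\in\mathcal M_N}d(\mathbb P\|M).$$

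Our first result says that the mean-field error is optimal, including its constant, among mixtures of subexponential size.

**Theorem 1.1.** *Fix $D<\infty$. For every sequence of $D$-bounded instances, on possibly varying spaces, and every $N_n=e^{o(n)}$,*
$$d(\mathbb P_n\|\mathbb Q_n)-d_{N_n}(\mathbb P_n)\longrightarrow0.$$

For KL we have non-asymptotic bounds. Write $\mathbb P_{n,k}$ for the law of the first $k$ coordinates under $\mathbb P_n$.

**Theorem 1.2.**

1. *There are universal $c,C>0$ such that, if $P_j\le\beta\overline P$ for all $j$ and $\beta\log(nN)\le cn$, then for all $k\le n$,*
$$\mathrm{KL}_N(\mathbb P_{n,k})\ge\mathrm{KL}(\mathbb P_{n,k}\|\overline P^{\otimes k})-C\beta\,\frac{\log(nN)}n.$$
2. *Suppose the instance is $D$-bounded and $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\ge\kappa>0$. There are $c',n_0>0$, depending only on $(D,\kappa)$, such that for $n\ge n_0$ and $n^4\le N\le e^n$,*
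$$\mathrm{KL}_N(\mathbb P_n)\le\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)-c'\,\frac{\log N}n.$$

Part 1 also limits improvements to the noisy de Finetti theorem of [HNW26a], whose error bound is $O(k^2/n^2)$. For fixed $\beta$, the gain is $o(k^2/n^2)$ whenever $\log(nN)=o(k^2/n)$.

Next we find the number of products that makes the error vanish.

**Definition 1.3.** Let $\tau$ be the law of a random distribution $Q$ on $\mathcal X$, with barycenter $p=\mathbb E_\tau Q$. Put $I(\tau)=\mathbb E_\tau\mathrm{KL}(Q\|p)$. Write $\tau\succeq\rho$ if $\tau$ and $\rho$ have the same barycenter and
$$\mathrm{Var}_{Q\sim\tau}\Big(\int\phi\,dQ\Big)\ge\mathrm{Var}_{P\sim\rho}\Big(\int\phi\,dP\Big)\quad\text{for all bounded measurable }\phi.$$
The *critical rate* of $\rho$ is $R^\star(\rho)=\inf\{I(\tau):\tau\succeq\rho\}$.

**Theorem 1.4.** *Let $\mathcal P$ be compact in total variation and have finite $\chi^2$ diameter. Consider instances from $\mathcal P$ with $\frac1n\sum_i\delta_{P_i}\to\rho$ weakly, and let $\frac1n\log N_n\to R\in[0,\infty)$. If $R\ge R^\star(\rho)$, then $d_{N_n}(\mathbb P_n)\to0$. If $R<R^\star(\rho)$, then $\liminf d_{N_n}(\mathbb P_n)>0$.*

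On a finite alphabet $\{0,\dots,m\}$ we obtain the whole tradeoff. Identify a distribution with the vector $q\in\mathbb R^m$ of its masses at $1,\dots,m$, and set $\Sigma_\tau=\mathbb E_\tau[\mathrm{diag}(q)-qq^\top]$. Given $p$, define
$$\mathcal S_R=\{\Sigma_\tau:\tau\text{ has barycenter }p,\ I(\tau)\le R\}.$$
This set is compact and convex. Let $\mathcal G_R$ consist of all mixtures of the laws $\mathcal N(z,\Sigma)$ with $z\in\mathbb R^m$ and $\Sigma\in\mathcal S_R$.

**Theorem 1.5.** *Fix $D$ and $m$. Consider $D$-bounded instances on $\{0,\dots,m\}$ with $\frac1n\sum_i\delta_{P_i}\to\rho$, where the barycenter $p$ of $\rho$ has full support. If $\frac1n\log N_n\to R\in[0,\infty)$, then*
$$d_{N_n}(\mathbb P_n)\longrightarrow E_d(R):=\inf_{\nu\in\mathcal G_R}d\big(\mathcal N(0,\Sigma_\rho)\,\|\,\nu\big).$$

Taking $\tau=\rho$ shows that $R^\star(\rho)$ is at most the mutual information $I(\rho)$. Factors from outside $\mathcal P$ can do much better.

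**Corollary 1.6.**

1. *For every prior $\rho$ on $\{\mathcal N(\theta,1):|\theta|\le\mu\}$, we have $R^\star(\rho)=I(\rho)$.*
2. *Let $P_\theta$ be the law on $\{\pm1\}$ with mean $\theta$, where $|\theta|\le a<1$, $\mathbb E_\rho\theta=0$ and $\mathbb E_\rho\theta^2=\lambda$. Put $\iota(v)=\mathrm{KL}(P_{\sqrt v}\|P_0)$. Then $R^\star(\rho)=\iota(\lambda)$, which is less than $I(\rho)$ unless $|\theta|$ is almost surely constant. For $0\le v\le\lambda$,*
$$E_d(\iota(v))=d\big(\mathcal N(0,1-\lambda)\,\|\,\mathcal N(0,1-v)\big).$$
3. *Let $\rho$ be uniform on the two laws $(1-\varepsilon,\frac{3\varepsilon}4,\frac\varepsilon4)$ and $(1-\varepsilon,\frac\varepsilon4,\frac{3\varepsilon}4)$. As $\varepsilon\to0$, we have $I(\rho)\asymp\varepsilon$, while $R^\star(\rho)=O(\varepsilon^2\log\frac1\varepsilon)$.*

Finally, the argument behind Theorem 1.2 applies beyond permutation mixtures.

**Theorem 1.7.** *There are universal $c,C>0$ with the following property. Let $\mathcal X$ be finite. Let $\mathbb P$ be any exchangeable law on $\mathcal X^n$ under which every symbol almost surely has frequency at least $\alpha>0$. Suppose that*
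$$\epsilon:=\frac{\log N+|\mathcal X|\log n}{\alpha n}\le c.$$
*For $d\in\{\mathrm{TV},\mathrm{KL}\}$ and every $M\in\mathcal M_N$, there is a mixture $M'$ of i.i.d. laws with*
$$d(\mathbb P\|M')\le d(\mathbb P\|M)+C\epsilon.$$
*For $\mathrm{TV}$, one can obtain $M'$ by replacing each component $\bigotimes_iQ_i$ of $M$ with $(\frac1n\sum_iQ_i)^{\otimes n}$.*

### 1.1 Notation

Logarithms are natural. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, $\mathrm{Ent}$ for Shannon entropy, and $(n)_\ell=n!/(n-\ell)!$. For an instance, $f_j=dP_j/d\overline P$ and $L=d\mathbb P_n/d\mathbb Q_n$. An unmarked norm of a function is the $L^2$ norm under $\overline P$ or $\mathbb Q_n$. Constants may change from line to line, and subscripts indicate their dependence on parameters.

### 1.2 Proof techniques

We sort the components of a competing mixture by how far their factors are from $\overline P$. A distant component has an exponentially small likelihood ratio on all but an exponentially small part of $\mathbb P_n$. Such components therefore help only in exponential numbers. For a nearby component, the expected likelihood ratio is a permanent. Lemma 3.1 bounds its excess over one by the *square* of the distance, which gives the rate $(\log N)/n$.

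For the asymptotic results, we first show that a quantizer of bounded size captures $L$ in $L^2$, uniformly in $n$. We then study the histogram. It is under-dispersed under $\mathbb P_n$, and mixing can only add dispersion. A product measure can lower the covariance of its histogram, but only by giving up entropy, and the number of components must make up for that loss.

### 1.3 Related work

Bounds between $\mathbb P_n$ and $\mathbb Q_n$ appear in [TP23, HNW26a] and were sharpened in [LH25, HNW26b]. The lower bounds in [HNW26a, LH25] concern the fixed approximant $\mathbb Q_n$. Lower bounds for finite de Finetti theorems treat i.i.d. mixtures [DF80], or such mixtures with a few defective coordinates [MSR26]. Among i.i.d. mixtures, the KL optimality of $\mathbb Q_n$ follows from AM–GM, an observation familiar from work on e-variables [TLG24]. Theorem 1.2 extends it to non-identical factors.

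Approximation by product mixtures is the subject of Wyner's common information [Wyn75], and our constructions use the standard soft-covering argument [Wyn75, HV93]. The closest result we know is due to Huang [Hua26]. He determines the approximate nonnegative rank of a noiseless uniform permutation, as well as rate–error tradeoffs for multi-round samplers. There a single product has exponentially small overlap with the target, whereas here its overlap is bounded below. Eldan [Eld18] and Austin [Aus20] obtain low-complexity decompositions into near-products in transport distance. Our examples have bounded total correlation, yet need exponentially many products for vanishing total variation error.

Lemma 3.1 builds on [HNW26b, Theorem 1.2], which treats doubly centered matrices through moments of a random bilinear form. We use that idea with different auxiliary variables, and allow uncentered columns. Related approximations of permanents by products of column means appear in [Roo15].

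### 1.4 Organization

Section 2 explains why the usual lower-bound arguments do not suffice. Section 3 proves the non-asymptotic lower bounds. Section 4 develops the quantization and completes Theorem 1.2. Section 5 proves the asymptotic results, and Section 6 discusses what remains open.

## 2 Failure of existing approaches

Three natural arguments already fail on the opening example.

**Flattening.** One may split the coordinates into two groups and bound a nonnegative matrix rank. But the groups are independent given the number of positive signs in the first. Such a bound cannot exceed $n+1$.

**Covering.** One may try to show that every product overlaps only a tiny part of the target. But $\mathbb Q_n$ has overlap bounded below uniformly in $n$, and this overlap tends to one as $\mu\to0$.

**Symmetrization.** By convexity, averaging a competitor over coordinate permutations cannot increase its error. But $\mathbb P_n$ is itself the symmetrization of one product. We must discard the distant components before symmetrizing.

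## 3 Lower bounds via a permanent inequality

### 3.1 Matrices with centered rows

For an $n\times n$ matrix $a$, put
$$T_\ell(a)=\sum_{|S|=\ell}\mathbb E_\pi\prod_{i\in S}a_{i\pi(i)}.$$
Let $\eta,\eta'\in\mathbb C^n$ have independent entries distributed as $2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/2\pi$ on $[-\pi,\pi]$. Then $\mathbb E\eta_i=1$ and $\mathbb E\eta_i^r=0$ for $r\ge2$. Hence only terms with distinct rows and distinct columns survive in $\mathbb E(\eta^\top a\eta')^\ell$, and
$$T_\ell(a)=\frac{\mathbb E(\eta^\top a\eta')^\ell}{\ell!\,(n)_\ell},\qquad \ell!\,(n)_\ell\ge\Big(\frac{\ell n}{e^2}\Big)^\ell.\tag{2}$$

The vectors $\xi=\eta-\mathbf 1$ and $\xi'=\eta'-\mathbf 1$ have bounded, centered, independent entries. Khintchine's inequality states that $\|\sum_i\xi_iv_i\|_{L^\ell}\le C\sqrt\ell\,(\sum_i\|v_i\|^2)^{1/2}$ for vectors $v_i$ in a Hilbert space. Applying it once, and then twice, gives
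$$\|\xi^\top u\|_{L^\ell}\le C\sqrt\ell\,\|u\|_2,\qquad\|\xi^\top a\xi'\|_{L^\ell}\le C\ell\,\|a\|_F.\tag{3}$$

**Lemma 3.1.** *Let $B\in\mathbb R^{n\times n}$ have all row averages equal to $1$ and column averages $w_j\in[\frac12,2]$. Put $s=n^{-2}\sum_{i,j}(B_{ij}-1)^2$. For universal $c,C>0$, if $s\le c$, then*
$$\frac{\mathrm{Perm}(B)}{n!}\le1+Cs.$$

*Proof.* The matrix $b_{ij}=B_{ij}-w_j$ has zero row and column sums, and $\|b\|_F\le n\sqrt s$. Put $a_{ij}=b_{ij}/w_j$, $W=\prod_jw_j$ and $V=\|w-\mathbf 1\|_2$. Since $\mathbf 1^\top a=0$, we have $T_1(a)=0$, so
$$\frac{\mathrm{Perm}(B)}{n!}=W\Big(1+\sum_{\ell=2}^nT_\ell(a)\Big).$$
Let $v_j=1/w_j-1$. Then $\|v\|_2\le2V$ and $\eta^\top a\eta'=\xi^\top a\xi'+\xi^\top bv$. By (2) and (3),
$$|T_\ell(a)|\le(C\sqrt s)^\ell\Big(1+\frac V{\sqrt\ell}\Big)^\ell\le(C\sqrt s)^\ell e^{V\sqrt\ell}\le(eC\sqrt s)^\ell e^{V^2/4}.$$
We have $\sum_j(w_j-1)=0$ and $\log(1+x)\le x-x^2/4$ on $(-1,1]$. Therefore $W\le e^{-V^2/4}$, which cancels the last factor. Summing the geometric series proves the lemma. ∎

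### 3.2 The contribution of one product

**Lemma 3.2.** *Let $Q_i\ll\overline P$. Put $G=d(\bigotimes_iQ_i)/d\mathbb Q_n$ and $h^2=\frac1n\sum_iH^2(Q_i,\overline P)$.*

1. *For every instance, $\mathbb E_{\mathbb P_n}G^{1/4}\le e^{-nh^2/4}$.*
2. *If $P_j\le\beta\overline P$ for all $j$ and $\beta h^2\le c$, then $\mathbb E_{\mathbb P_n}G\le1+C\beta h^2$, with universal $c,C$.*

*Proof.* Let $g_i=dQ_i/d\overline P$. The Carlen–Lieb–Loss inequality [CLL06] states that
$$\frac{|\mathrm{Perm}(a)|}{n!}\le\prod_i\Big(\frac1n\sum_j|a_{ij}|^2\Big)^{1/2}.$$
Take $a_{ij}=\int g_i^{1/4}dP_j$, so that the left side is $\mathbb E_{\mathbb P_n}G^{1/4}$. By Jensen's inequality, $\frac1n\sum_ja_{ij}^2\le\int\sqrt{g_i}\,d\overline P=1-\frac12H^2(Q_i,\overline P)$. This gives part 1.

For part 2, we have $\mathbb E_{\mathbb P_n}G=\mathrm{Perm}(B)/n!$ with $B_{ij}=\int g_if_j\,d\overline P$. The rows of $B$ average to one. Since $B_{ij}-1=\int(g_i-1)(f_j-1)\,d\overline P$, Cauchy–Schwarz gives
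$$(B_{ij}-1)^2\le H^2(Q_i,\overline P)\int(f_j-1)^2(\sqrt{g_i}+1)^2\,d\overline P.$$
Pointwise, $\frac1n\sum_j(f_j-1)^2\le\beta$. Hence $s\le4\beta h^2$.

With $\bar g=\frac1n\sum_ig_i$, the triangle inequality and convexity of $H^2$ give
$$|\sqrt{w_j}-1|\le\big\|\sqrt{f_j}\,(\sqrt{\bar g}-1)\big\|\le\sqrt\beta\,h.$$
So Lemma 3.1 applies when $c$ is small. ∎

We combine the two parts using the following inequality, valid for $u,v\ge0$ and $\delta>0$:
$$\log(u+v)\le\log(u+\delta)+\log(1+v/\delta)\le\log(u+\delta)+4(v/\delta)^{1/4}.\tag{4}$$

### 3.3 Proof of Theorem 1.2, part 1

Let $M\in\mathcal M_N$ be a law on $\mathcal X^k$. Replace each factor by its normalized $\overline P$-absolutely continuous part, or by $\overline P$ if that part is zero. This does not increase the divergence. Append $n-k$ factors $\overline P$ to every component, and let $G$ be the density of the resulting mixture with respect to $\mathbb Q_n$. Then
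$$\mathrm{KL}(\mathbb P_{n,k}\|\overline P^{\otimes k})-\mathrm{KL}(\mathbb P_{n,k}\|M)=\mathbb E_{\mathbb P_n}\log G.$$

Split $G=G_{\rm near}+G_{\rm far}$ according to whether a component has $h^2\le h_*^2:=8\log(nN)/n$. Lemma 3.2 and the subadditivity of $x^{1/4}$ give
$$\mathbb E_{\mathbb P_n}G_{\rm near}\le1+C\beta h_*^2,\qquad\mathbb E_{\mathbb P_n}G_{\rm far}^{1/4}\le N(nN)^{-2}\le n^{-2}.$$
By (4) with $\delta=1/n$ and Jensen's inequality, $\mathbb E_{\mathbb P_n}\log G\le C\beta h_*^2+5/n$. Since $\beta\ge1$, the result follows. ∎

### 3.4 Proof of Theorem 1.7

Let $\Gamma\le(n+1)^{|\mathcal X|}$ be the number of types, and put $h_*^2=8\log(n\Gamma N)/n$. Then $h_*^2/\alpha\le C\epsilon$. For a component $Q=\bigotimes_jQ_j$ of $M$, let $\overline Q=\frac1n\sum_jQ_j$. Let $\overline M$ be the mixture of the laws $\overline Q^{\otimes n}$ with the weights of $M$.

Fix a type $t$ with $\min_at(a)\ge\alpha$. Write $\mathcal T$ for its type class and $\mathbb E_t$ for the uniform average over $\mathcal T$. Split $M=M_{\rm near}+M_{\rm far}$ according to whether $\frac1n\sum_jH^2(Q_j,t)\le h_*^2$.

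*Far components.* The uniform law on $\mathcal T$ is a permutation mixture of point masses with average $t$. Also, $|\mathcal T|\,t^{\otimes n}(x)\le1$ on $\mathcal T$. Part 1 of Lemma 3.2 therefore gives
$$\mathbb E_t\big(|\mathcal T|\,M_{\rm far}(x)\big)^{1/4}\le(n\Gamma)^{-2}.\tag{5}$$

*Near components.* Here $H^2(\overline Q,t)\le h_*^2$, so $t(a)/\overline Q(a)\in[\frac12,2]$ for all $a$ if $c$ is small. Fix $x\in\mathcal T$ and set $B_{ij}=Q_j(x_i)/\overline Q(x_i)$. Its rows average to one. Its column averages $\sum_aQ_j(a)t(a)/\overline Q(a)$ lie in $[\frac12,2]$, and
$$s=\sum_a\frac{t(a)}{\overline Q(a)^2}\cdot\frac1n\sum_j\big(Q_j(a)-\overline Q(a)\big)^2\le\frac4{\alpha n}\sum_j\|Q_j-t\|_2^2\le\frac{16h_*^2}\alpha.$$
Since $Q(\mathcal T)=\overline Q^{\otimes n}(\mathcal T)\,\mathrm{Perm}(B)/n!$, Lemma 3.1 yields
$$M_{\rm near}(\mathcal T)\le(1+C\epsilon)\,\overline M(\mathcal T).\tag{6}$$

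*Total variation.* Use (5), (6) and $\min(1,y)\le y^{1/4}$ to get
$$\sum_{x\in\mathcal T}\min\{\mathbb P(x),M(x)\}\le(1+C\epsilon)\min\{\mathbb P(\mathcal T),\overline M(\mathcal T)\}+(n\Gamma)^{-2}.$$
Both $\mathbb P$ and $\overline M$ are exchangeable. Summing over types gives $1-\mathrm{TV}(\mathbb P,M)\le1-\mathrm{TV}(\mathbb P,\overline M)+C\epsilon+n^{-2}$.

*KL divergence.* Let $U$ be the i.i.d. mixture with the uniform prior on the simplex. It gives every type class mass $1/\Gamma$. By (4) with $\delta=1/(n\Gamma)$,
$$\mathbb E_t\log\big(|\mathcal T|M(x)\big)\le\log\Big((1+C\epsilon)\overline M(\mathcal T)+\frac{U(\mathcal T)}n\Big)+\frac4n.$$
Take $M'$ proportional to $(1+C\epsilon)\overline M+U/n$. Averaging over types gives
$$\mathbb E_{\mathbb P}\log(M/M')\le\log(1+C\epsilon+1/n)+4/n=O(\epsilon).\qquad∎$$

## 4 Reduction to finite alphabets

We recall the facts needed from [HNW26a]. Let $K_{ij}=\frac1n\int(f_i-1)(f_j-1)\,d\overline P$. This matrix is positive semidefinite with zero row sums. Denote its eigenvalues by $\lambda_1,\dots,\lambda_n$. For a $D$-bounded instance,
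$$K_{ii}\le\frac Dn,\qquad\|K\|_{\rm op}\le\frac D{1+D}.\tag{7}$$
The first bound follows from convexity, and the second is their spectral gap estimate. The decomposition of $L$ into orthogonal components by degree is $L=1+\sum_{\ell\ge2}L_\ell$, where
$$\|L_\ell\|^2=T_\ell(nK)\le3\sqrt{\ell+1}\sum_{\ell_1+\dots+\ell_n=\ell}\ \prod_i\lambda_i^{\ell_i}.$$
Fix $1<y<1+1/D$. By (7), the generating function $\prod_i(1-y\lambda_i)^{-1}$ is bounded in terms of $y$ and $D$. Hence
$$\|L_\ell\|^2\le C_De^{-c_D\ell}.\tag{8}$$
Direct expansion also gives $\|L_2\|^2=\frac n{2(n-1)}\|K\|_F^2$.

### 4.1 Quantization

A finite partition of $\mathcal X$ turns a $D$-bounded instance into a $D$-bounded instance on the cells. We mark its quantities with primes and regard them as functions on the original space. Thus $f_i'=\Pi f_i$, where $\Pi$ is conditional expectation given the cell under $\overline P$. Likewise, $L'$ is the conditional expectation of $L$ given the cells of all coordinates.

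**Lemma 4.1.** *The following hold uniformly over $n$ and over $D$-bounded instances.*

1. *$\|L-L'\|\to0$ as $\|K-K'\|_F\to0$.*
2. *For each $\varepsilon>0$ there is a partition with $\|L-L'\|\le\varepsilon$ whose cells all have $\overline P$-mass at least $\alpha(\varepsilon,D)>0$.*
3. *$\mathbb E_{\mathbb Q_n}[L^2\mathbf 1\{L>y\}]\to0$ as $y\to\infty$.*

*Proof.* (1) By orthogonality, $\|L-L'\|^2=\sum_\ell\big(T_\ell(nK)-T_\ell(nK')\big)$. Both matrices are doubly centered, with Frobenius norm at most $\sqrt D$. By (2), (3) and Hölder's inequality, the $\ell$th term is at most $C_{\ell,D}\|K-K'\|_F$. The tail is uniformly small by (8).

(2) Define $\Psi u=n^{-1/2}\sum_iu_i(f_i-1)$. Then $K=\Psi^*\Psi$ and $K-K'=\Psi^*(I-\Pi)\Psi$. Fix $\delta>0$, and let $u_1,\dots,u_r$ be orthonormal eigenvectors for the eigenvalues of $K$ above $\delta$. By (7), $r\le D/\delta$ and $\|u_k\|_\infty^2\le D/(n\delta)$. Since $u_k\perp\mathbf 1$ and $\sum_if_i=n$, we have $|\Psi u_k|\le\sqrt{D/\delta}$ pointwise.

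Partition $\mathcal X$ by rounding the bounded vector $(\Psi u_k(x))_{k\le r}$ to a fine grid. Then merge all cells of mass below $\alpha$ into the heaviest cell. The mesh and $\alpha$ can be chosen in terms of $(\delta,D)$ so that $\sum_k\|(I-\Pi)\Psi u_k\|^2\le\delta$.

On the orthogonal complement of the $u_k$, the operator $\Psi$ has norm at most $\sqrt\delta$. Thus $\|K-K'\|_{\rm op}\le4\delta$. Since $K-K'$ is positive semidefinite with trace at most $D$, we get $\|K-K'\|_F^2\le4\delta D$. Apply part 1.

(3) By part 2 and (8), $L$ is within $2\varepsilon$ of $F=1+\sum_{2\le\ell\le\ell_0}L'_\ell$ for some $\ell_0=\ell_0(\varepsilon,D)$. On a product space whose atoms in each coordinate have mass at least $\alpha$, hypercontractivity gives $\|F\|_{L^4}\le C_\alpha^{\ell_0}\|F\|$ for functions of degree at most $\ell_0$ [OD14, Chapter 10]. So $L$ is arbitrarily close in mean square to families with bounded fourth moments, which proves the claim. ∎

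### 4.2 Proof of Theorem 1.2, part 2

Apply part 1 of Lemma 4.1 to the one-cell partition. Since $\|L-1\|^2\ge\kappa$, it gives $\|K\|_F\ge\sigma$ for some $\sigma=\sigma(D,\kappa)>0$.

Set $t^2=\frac{\log N}{4(1+D)n}$, and consider the instance $\overline P+t(P_i-\overline P)$. Its permutation mixture has density $1+\sum_{\ell\ge2}t^\ell L_\ell$. This is an average of product densities, each of squared norm at most $(1+t^2D)^n\le N^{1/4}$.

Sample $N-1$ of these densities independently. Their average has expected squared error at most $2N^{-3/4}\le2n^{-3}=o(t^4)$. For large $n$, some element of $\mathcal M_{N-1}$ therefore has a density $1+Z$ satisfying
$$\|Z\|\le C_Dt^2,\qquad\mathbb E_{\mathbb Q_n}[LZ]\ge\sum_{\ell\ge2}t^\ell\|L_\ell\|^2-o(t^2)\ge\frac{\sigma^2t^2}4.$$

For $0<\varepsilon\le\frac12$, the density $1+\varepsilon Z$ defines an element of $\mathcal M_N$. Since $\log(1+z)\ge z-\min(z^2,|z|)$ for $z\ge-\frac12$, its gain over $\mathbb Q_n$ is
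$$\mathbb E_{\mathbb Q_n}[L\log(1+\varepsilon Z)]\ge\frac{\varepsilon\sigma^2t^2}4-y\varepsilon^2\|Z\|^2-\varepsilon\,\|L\mathbf 1\{L>y\}\|\,\|Z\|.$$
Choose $y$ large using part 3 of Lemma 4.1, and then choose $\varepsilon$ small, both in terms of $(D,\kappa)$. The gain is at least $\varepsilon\sigma^2t^2/8$. ∎

## 5 The Gaussian limit

In Sections 5.1 and 5.2 we assume the hypotheses of Theorem 1.5. Put $\Sigma_0=\mathrm{diag}(p)-pp^\top$, so that $\Sigma_\tau=\Sigma_0-\mathrm{Cov}_\tau(q)$ whenever $\tau$ has barycenter $p$. The norm $\|K\|_{\rm op}=\|\Psi^*\|^2$ is the largest ratio $\mathrm{Var}_i(\int\phi\,dP_i)/\mathrm{Var}_{\overline P}(\phi)$. Thus (7) gives
$$0\prec\Sigma_0/(1+D)\preceq\Sigma_\rho\preceq\Sigma_0.$$

Let $\gamma=\mathcal N(0,\Sigma_\rho)$, $\gamma_0=\mathcal N(0,\Sigma_0)$ and $\Lambda=d\gamma/d\gamma_0$. The function $\Lambda$ is bounded, even and log-concave. Let $S\in\mathbb R^m$ be the vector of symbol counts, centered at $n\overline P$ and divided by $\sqrt n$. Its law tends to $\gamma$ under $\mathbb P_n$ and to $\gamma_0$ under $\mathbb Q_n$.

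### 5.1 Preliminaries

**Lemma 5.1.** *Let $Q=\bigotimes_iQ_i$ be a sequence of products under which the mean and covariance of $S$ tend to $z$ and $\Sigma\succ0$. Let $Q^{\rm sym}$ be the average of $Q$ over coordinate permutations.*

1. *$\frac{dQ^{\rm sym}}{d\mathbb Q_n}-\frac{d\mathcal N(z,\Sigma)}{d\gamma_0}(S)\to0$ in $\mathbb Q_n$-probability.*
2. *If $\mathrm{Ent}(p)-\frac1n\sum_i\mathrm{Ent}(Q_i)\to I<R'$, then $\mathrm{TV}_{\lceil e^{nR'}\rceil}(Q^{\rm sym})\to0$.*

*Proof.* (1) Put $c_{ab}=\frac1n\sum_iQ_i(a)Q_i(b)$. For $\omega\in[-\pi,\pi]^m$, with $\omega_0=0$, the characteristic function of the count vector has squared modulus at most
$$\exp\Big(-n\sum_{a,b}c_{ab}\big(1-\cos(\omega_a-\omega_b)\big)\Big).$$
We have $\frac12\sum_{a,b}c_{ab}(\omega_a-\omega_b)^2\to\omega^\top\Sigma\omega$. Thus the off-diagonal weights converge, and those with positive limits form a connected graph. The bound is therefore at most $e^{-cn|\omega|^2}$ for large $n$, with $c>0$ independent of $n$.

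Fourier inversion and dominated convergence now give the local limit theorem: $n^{m/2}Q(S=s)$ differs from the $\mathcal N(z,\Sigma)$ density at $s$ by $o(1)$, uniformly over lattice points. The same argument applies to $\mathbb Q_n$. Finally, $dQ^{\rm sym}/d\mathbb Q_n=Q(S=s)/\mathbb Q_n(S=s)$ on $\{S=s\}$, and $S$ is tight under $\mathbb Q_n$.

(2) Fix $0<\delta<(R'-I)/3$. Let $\mathcal T$ be the set of sequences whose type has entropy at most $\mathrm{Ent}(p)+\delta$. It is permutation invariant, and $|\mathcal T|\le e^{n(\mathrm{Ent}(p)+2\delta)}$ for large $n$. Let $Q^\circ$ be the restriction of $Q$ to
$$\{x\in\mathcal T:Q(x)\le e^{-n(\mathrm{Ent}(p)-I-\delta)}\}.$$
It has mass $1-o(1)$ by Chebyshev's inequality, since $\mathrm{Var}_q(\log q)$ is bounded on the simplex.

Average $N=\lceil e^{nR'}\rceil$ independent random permutations of $Q^\circ$. By Cauchy–Schwarz, the expected $\ell^1$ distance of this average from its mean is at most
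$$\Big(\frac{|\mathcal T|}N\sum_xQ^\circ(x)^2\Big)^{1/2}\le e^{n(I+3\delta-R')/2}\to0.$$
Restoring the removed mass changes the distance by $o(1)$. ∎

Each of our divergences is an integral of $\Phi_d(l,g)$ against a reference measure dominating the first law. Here $l$ is the density of the first law, $g$ is the density of the absolutely continuous part of the second, and
$$\Phi_{\rm TV}=(l-g)_+,\qquad\Phi_{\rm KL}=l\log(l/g),\qquad\Phi_{\chi^2}=l^2/g-1.$$
These functions are nonincreasing in $g$. On $\{g\ge\varepsilon\}$ they are continuous and bounded above by $C_\varepsilon(1+l^2)$. Part 3 of Lemma 4.1 and Fatou's lemma give the following fact for $D$-bounded instances on any space.

**(F)** *Suppose $G_n=dM_n/d\mathbb Q_n\ge\varepsilon$, and the law of $(L,G_n)$ under $\mathbb Q_n$ tends to that of $(l,g)$. Then $\limsup d(\mathbb P_n\|M_n)\le\mathbb E\,\Phi_d(l,g)$.*

### 5.2 Proof of Theorem 1.5

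**Lower bound.** Let $M_n\in\mathcal M_{N_n}$, and pass to a subsequence attaining the lower limit of the error. Choose $\delta_n\to0$ so slowly that
$$N_n\le e^{n(R+\delta_n)},\qquad n\delta_n^2\to\infty,\qquad\mathrm{Ent}(\overline P)-\mathrm{Ent}(p)=o(\delta_n).$$
Call a component $Q$ *thin* if $\frac1n\sum_i\mathrm{Ent}(Q_i)<\mathrm{Ent}(p)-R-3\delta_n$. Let
$$F_n=\bigcup_{Q\text{ thin}}\big\{x:Q(x)\ge e^{-n(\mathrm{Ent}(p)-R-2\delta_n)}\big\}.$$
By Chebyshev's inequality, $Q(F_n)\to1$ uniformly over thin components. On the other hand, $|F_n|\le e^{n(\mathrm{Ent}(p)-\delta_n)}$. Chebyshev's inequality for $\log\mathbb Q_n(x)$ then gives $\mathbb Q_n(F_n)\to0$. Since $\|L\|$ is bounded, $\mathbb P_n(F_n)\to0$ as well.

Define $Y$, with values in the compact space $\mathbb R^m\cup\{\infty\}$, by $Y=S$ off $F_n$ and $Y=\infty$ on $F_n$. Under $\mathbb P_n$, its law tends to $\gamma$.

To each component that is not thin, attach $z=\mathbb E_QS$ and $\tau=\frac1n\sum_i\delta_{Q_i}$. The mixture weights define a subprobability measure on pairs $(z,\tau)$, where we allow $z=\infty$. By compactness, along a further subsequence these measures converge to some $\zeta$, and the law of $Y$ under $M_n$ converges to some $\nu_\infty$.

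The barycenter of a component's $\tau$ is $\overline P+z/\sqrt n$. So at each point of the support of $\zeta$ with $z\neq\infty$, the barycenter is $p$ and
$$I(\tau)=\mathrm{Ent}(p)-\mathbb E_\tau\mathrm{Ent}(q)\le R.$$

Let $\phi\ge0$ be smooth with compact support in $\mathbb R^m$. Lindeberg replacement gives $\mathbb E_Q\phi(S)=\int\phi\,d\mathcal N(z,\Sigma_\tau)+O_\phi(n^{-1/2})$, uniformly over all products. The integral is continuous in $(z,\tau)$ and vanishes at $z=\infty$. Thin components contribute $o(1)$ to $\mathbb E_{M_n}\phi(Y)$. Therefore
$$\nu_\infty|_{\mathbb R^m}\le\int_{z\ne\infty}\mathcal N(z,\Sigma_\tau)\,d\zeta\le\nu$$
for some $\nu\in\mathcal G_R$, obtained by assigning any missing mass to $\gamma_0$. Data processing, weak lower semicontinuity, and monotonicity of $\Phi_d$ give
$$\liminf d(\mathbb P_n\|M_n)\ge d(\gamma\|\nu_\infty)\ge d(\gamma\|\nu)\ge E_d(R).$$

**Upper bound for $R=0$.** Every $\nu\in\mathcal G_0$ is a mixture of translates of $\gamma_0$. Anderson's inequality [And55] says that translating a centered Gaussian cannot increase the mass of a symmetric convex set. Hence $\mathbb E_\nu\psi(\Lambda)\le\mathbb E_{\gamma_0}\psi(\Lambda)$ for nondecreasing $\psi\ge0$. Now use the variational bounds
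$$\begin{aligned}\mathrm{TV}(\gamma,\nu)&\ge\gamma(\Lambda>1)-\nu(\Lambda>1),\\ \mathrm{KL}(\gamma\|\nu)&\ge\mathbb E_\gamma\log\Lambda-\log\mathbb E_\nu\Lambda,\\ \chi^2(\gamma\|\nu)&\ge2\mathbb E_\gamma\Lambda-\mathbb E_\nu\Lambda^2-1.\end{aligned}$$
All three are equalities at $\nu=\gamma_0$, so $E_d(0)=d(\gamma\|\gamma_0)$. Lemma 5.1 and (F) give $\limsup d(\mathbb P_n\|\mathbb Q_n)\le E_d(0)$. Together with the lower bound, this yields
$$\lim d_{N_n}(\mathbb P_n)=\lim d(\mathbb P_n\|\mathbb Q_n)=d(\gamma\|\gamma_0).\tag{9}$$

**Upper bound for $R>0$.** Fix $\nu\in\mathcal G_R$ with $d(\gamma\|\nu)<\infty$, and fix $\varepsilon\in(0,1)$. For $t\in(0,1)$, let $\nu_t$ be the law of $tW+\sqrt{1-t^2}\,W_0$, where $W\sim\nu$ and $W_0\sim\gamma_0$ are independent. Let $\tau_t$ be the image of $\tau$ under $q\mapsto p+t(q-p)$. Then
$$\Sigma_{\tau_t}=t^2\Sigma_\tau+(1-t^2)\Sigma_0\succ0,\qquad I(\tau_t)\le tI(\tau).$$
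So $\nu_t$ is a mixture of laws $\mathcal N(tz,\Sigma_{\tau_t})$ with $I(\tau_t)\le tR$.

Apply the same smoothing to the absolutely continuous part of $\nu$. The result is dominated by $\nu_t$, and converges to that part in total variation as $t\uparrow1$. For fixed $t$, the law $\nu_t$ is a total variation limit of finite mixtures of its Gaussian components, because nondegenerate Gaussians depend continuously on their parameters. Since $\Lambda$ is bounded, Fatou's lemma and convexity give some $t<1$ and such a finite mixture $\nu'$ with
$$d\big(\gamma\,\|\,(1-\varepsilon)\nu'+\varepsilon\gamma_0\big)\le d(\gamma\|\nu)+\varepsilon\,d(\gamma\|\gamma_0)+\varepsilon.\tag{10}$$

For each component $\mathcal N(tz,\Sigma_{\tau_t})$ of $\nu'$, choose $Q_1,\dots,Q_n$ in the support of $\tau_t$ with empirical measure tending to $\tau_t$. This support stays away from the boundary of the simplex. We can therefore shift all the $Q_i$ by a common $o(1)$ vector to arrange that $\mathbb E_QS=tz$.

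Apply Lemma 5.1 with $tR<R'<R$. Combine the resulting mixtures with the weights of $(1-\varepsilon)\nu'$, and add $\varepsilon\mathbb Q_n$. For large $n$ this uses at most $N_n$ products. By (F), the upper limit of the error is at most the left side of (10). Let $\varepsilon\to0$ and optimize over $\nu$. ∎

### 5.3 Proof of Theorem 1.1

Fix $\varepsilon>0$ and quantize each instance using part 2 of Lemma 4.1. This lowers $d(\mathbb P_n\|\mathbb Q_n)$ by at most some $\omega_D(\varepsilon)$ that tends to zero with $\varepsilon$. For TV and $\chi^2$ this is immediate. For KL it follows from the boundedness of $\|L\|$ and the inequality
$$|x\log x-y\log y|\le C\big(|x-y|^{1/2}+|x-y|(1+x+y)\big).$$

Quantization maps $\mathcal M_N$ into $\mathcal M_N$, so $d_N(\mathbb P_n)\ge d_N(\mathbb P_n')$. Every subsequence has a further subsequence on which the quantized instances have a fixed alphabet and satisfy the hypotheses of Theorem 1.5. (A one-letter alphabet is trivial.) By (9), the upper limit of $d(\mathbb P_n\|\mathbb Q_n)-d_{N_n}(\mathbb P_n)$ is at most $\omega_D(\varepsilon)$. This difference is nonnegative, so letting $\varepsilon\to0$ finishes the proof. ∎

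### 5.4 Proof of Theorem 1.4

**Step 1: finite alphabets.** Here $\tau\succeq\rho$ means that $\tau$ has barycenter $p$ and $\Sigma_\tau\preceq\Sigma_\rho$. The infimum defining $R^\star$ is attained by compactness. We claim that $E_{\rm TV}(R)=0$ if and only if $R\ge R^\star$.

If some $\Sigma\in\mathcal S_R$ satisfies $\Sigma\preceq\Sigma_\rho$, then $\gamma$ is a mixture of translates of $\mathcal N(0,\Sigma)$. Thus $E_{\rm TV}(R)=0$.

Conversely, suppose $\nu_k\in\mathcal G_R$ tend to $\gamma$. Along a subsequence, their mixing laws on covariances converge to some $\zeta$ on $\mathcal S_R$. Taking absolute values of characteristic functions gives
$$e^{-\omega^\top\Sigma_\rho\omega/2}\le\int e^{-\omega^\top\Sigma\omega/2}\,d\zeta(\Sigma)\qquad\text{for all }\omega.$$
Expanding at $\omega=0$ yields $\int\Sigma\,d\zeta\preceq\Sigma_\rho$. This average lies in the convex set $\mathcal S_R$, so $R\ge R^\star$.

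**Step 2: the critical rate under refinement.** Identify $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$, and partition it by the first $r$ bits. The members of $\mathcal P$ are mutually absolutely continuous, so we may discard cells of $p$-mass zero, where $p$ is the barycenter of $\rho$. Let $R_r^\star$ be the critical rate of the quantized prior. We claim that
$$R^\star=\sup_rR_r^\star.\tag{11}$$
Data processing gives $R_r^\star\le R^\star$.

For the converse, take an optimizer at each level $r$. Lift it to the original space by $q\mapsto\sum_Aq(A)\,p(\cdot\mid A)$, where $A$ ranges over the cells. By compactness of $\{0,1\}^{\mathbb N}$, these laws have a weak subsequential limit $\tau$.

Cylinder probabilities are continuous functionals. Hence $\tau$ has barycenter $p$ and satisfies the variance inequality for cylinder functions, and each quantization of $\tau$ has information at most $\sup_rR_r^\star$. In particular, $\tau$-almost every $Q$ is carried by $\mathcal X$. Monotone convergence gives $I(\tau)\le\sup_rR_r^\star$. By Jensen's inequality, both variances in Definition 1.3 are continuous quadratic forms on $L^2(p)$, in which cylinder functions are dense. So $\tau\succeq\rho$, proving (11).

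**Step 3: below the critical rate.** If $R<R^\star$, choose $r$ with $R<R_r^\star$. Data processing, Theorem 1.5 and Step 1 give $\liminf\mathrm{TV}_{N_n}(\mathbb P_n)>0$. The other cases follow from $2\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

**Step 4: at or above the critical rate.** For the level-$r$ partition, put $e_i=f_i-f_i'$. Then $n(K-K')_{ij}=\int e_ie_j\,d\overline P$, which has absolute value at most the diameter $D$. Also $\frac1n\sum_j|e_j|\le2$ pointwise. Therefore
$$\|K-K'\|_F^2\le\frac{2D}n\sum_i\int|e_i|\,d\overline P=\frac{4D}n\sum_i\mathrm{TV}\Big(P_i,\sum_AP_i(A)\,\overline P(\cdot\mid A)\Big).$$
Compactness of $\mathcal P$ and convergence of the empirical priors give $\overline P\to p$ in total variation. As $n\to\infty$, the right side thus tends to
$$4D\,\mathbb E_\rho\mathrm{TV}\Big(P,\sum_AP(A)\,p(\cdot\mid A)\Big).$$
This tends to zero as $r\to\infty$, by martingale convergence for $dP/dp$. Lemma 4.1 gives $\lim_r\limsup_n\|L-L'\|=0$.

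If $R=R^\star=0$, then $\gamma=\gamma_0$ at every level. By (9), $\|L'-1\|\to0$ for each $r$, so $\chi^2(\mathbb P_n\|\mathbb Q_n)\to0$ and we are done.

Otherwise $R>0$. For each $r$, Step 1 and Theorem 1.5 approximate the quantized mixture to $o(1)$ in total variation with $N_n-1$ products. Lift these products through the kernel $\overline P(\cdot\mid A)$, and let $r\to\infty$ slowly. We obtain densities $G_n$ of elements of $\mathcal M_{N_n-1}$ with $\mathbb E_{\mathbb Q_n}|G_n-L|\to0$.

Every subsequence has a further one along which $(L,G_n)$ tends in law to some $(l,l)$ with $\mathbb El=1$. By (F), the density $(1-\varepsilon)G_n+\varepsilon$ has limiting $\chi^2$ error at most
$$\mathbb E\frac{l^2}{(1-\varepsilon)l+\varepsilon}-1\le\frac\varepsilon{1-\varepsilon}.$$
Thus $\chi^2_{N_n}(\mathbb P_n)\to0$, and the same follows for KL and TV. ∎

### 5.5 Proof of Corollary 1.6 and of (1)

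(1) Let $\tau\succeq\rho$. The variance inequality extends to $\phi(x)=x\in L^2(p)$, so the law of total variance gives $\mathbb E_\tau\mathrm{Var}(Q)\le1$. Write $\mathsf h$ for differential entropy. Since the Gaussian maximizes entropy at a given variance,
$$I(\tau)\ge\mathsf h(p)-\tfrac12\log(2\pi e)=I(\rho).$$

(2) The function $\iota(v)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)}$ is increasing and strictly convex. For a centered prior $\tau$,
$$I(\tau)=\mathbb E_\tau\iota(\theta^2)\ge\iota(\mathbb E_\tau\theta^2),$$
with equality exactly when $|\theta|$ is constant. This identifies $R^\star$. After rescaling the count to the sum of the signs, the smallest variance in $\mathcal S_{\iota(v)}$ is $1-v$. Every element of $\mathcal G_{\iota(v)}$ is therefore a mixture of translates of $\mathcal N(0,1-v)$. The Anderson argument in Section 5.2 shows that the centered one is optimal.

(3) Here $I(\rho)=\varepsilon\,\iota(1/4)$, and the variance under $\rho$ in Definition 1.3 is $\varepsilon^2(\phi(1)-\phi(2))^2/16$. Let $\tau$ put mass $\varepsilon^2/8$ on each of $\delta_1$ and $\delta_2$. Put its remaining mass on the single distribution that makes the barycenter $(1-\varepsilon,\frac\varepsilon2,\frac\varepsilon2)$. The two point masses already supply the required variance, so $\tau\succeq\rho$. Finally, $I(\tau)$ is at most the entropy of the three weights, which is $O(\varepsilon^2\log\frac1\varepsilon)$.

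In the opening example, $\beta=2$ and $D=e^{4\mu^2}-1$. Its mean-field error is bounded below for large $n$, by Theorem 1.4 and part (1) above. Both parts of Theorem 1.2 thus apply. They give the estimate (1) of the introduction, where in the range $2\log(nN)>cn$ we bound the gain by $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)=O_\mu(1)$. The same reasoning gives the two-sided estimate for any fixed $(\beta,D,\kappa)$. ∎

## 6 Discussion

Some condition on frequencies is needed in Theorem 1.7. The uniform law on binary strings of weight one is a mixture of $n$ products, while every i.i.d. mixture gives those strings mass at most $1/2$.

We leave three questions open.

- Theorem 1.2 uses bounded densities to control the gain linearly in $\log(nN)/n$. Under $D$-boundedness alone, Theorem 1.1 gives no explicit rate. What is the worst-case rate?
- What is the order of the best gain when $N<n^4$?
- Above $R^\star$ the error tends to zero. Does it do so exponentially fast?
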